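\documentclass[10pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{mathtools}
\usepackage{indentfirst}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\Pre}{\mathit{Pre}}
\newcommand{\num}{\mathrm{num}}
\newcommand{\len}{\mathrm{len}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\teq}{\mathsf{eq}}
\newcommand{\tne}{\mathsf{ne}}
\newcommand{\vend}{\mathsf{end}}

\begin{document}

\title{\bf Minimizing the preconditions of an action model\\ can take doubly exponentially many events}
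\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An action model describes a change of knowledge or belief by a graph of events with modal preconditions. Li showed that the event space can be minimized without raising the modal depth. He also warned that the preconditions may become complicated, and asked for other notions of simplification. We study the minimization of two costs: the number of distinct preconditions, and their total length. Equivalence is taken over all Kripke models, with infinitely many propositions available.

For every constant $C$, we construct action models of size $O(n)$ such that every equivalent action model within a factor $C$ of the minimum of either cost has at least $2^{2^n}$ events. They use one agent, preconditions of depth one, and an event graph that depends only on $C$. The bound is optimal up to the constant in the top exponent: for every action model of size $n$, each minimum is attained with $2^{2^{O(n)}}$ events. In the opposite direction, minimizing the event space can raise the total length of the preconditions from $O(n)$ to $\Omega(2^n/n)$, starting from a model with exponentially many events.

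Finally, we prove that minimizing either cost is 2EXPTIME-complete, and that approximating it within any constant factor is 2EXPTIME-hard.
\end{abstract}

\section{Introduction}

Action models \cite{BMS} act on Kripke models by the product update, and they are called equivalent when their results are always bisimilar. Equivalent action models can look very different. Van Eijck, Ruan and Sadzik \cite{ERS} and Sietsma and van Eijck \cite{SE} characterized the equivalence by emulations built from canonical models. Li \cite{Li} unified these relations and used them to simplify action models. He proved that minimizing the number of events is PSPACE-complete under the propositional action emulation, and that it is PSPACE-hard and computable under the equivalence. The computability rests on Theorem 5 of \cite{Li}: if $\cB$ is equivalent to an action model of modal depth $k$, then the preconditions of $\cB$ can be replaced by formulas of depth at most $k$, with no change to its events and arrows. So the depth and the number of events can be minimized at the same time.

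Depth is a coarse measure of a formula. Li ends his paper by remarking that a model with fewer events may have much more complex preconditions, and he asks for better notions of simplification. His paper contains two candidates. The number of distinct preconditions stands in the exponent of the bound for his equivalence algorithm (Lemma 6 of \cite{Li}). Their total length is the way he measures the formulas of an input (Section 7 of \cite{Li}). We ask whether the depth theorem extends to these two costs, at least approximately. We show that it does not, and we determine the size of the failure. Each minimum can be reached with doubly exponentially many events (Theorem \ref{ThUpper}). That many events can be necessary to come within any prescribed constant factor of the minimum, even for one agent, depth one and a fixed event graph (Theorem \ref{ThBlow}). We also prove a quantitative form of Li's remark (Theorem \ref{ThConverse}). Both minimization problems turn out to be 2EXPTIME-complete, and 2EXPTIME-hard to approximate within any constant factor (Theorem \ref{ThHard}). We know of no earlier study of these problems. The succinctness results for action models that we know, such as \cite{CS,BB}, give singly exponential gaps between action models and other formalisms.

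Several ingredients come from elsewhere. The upper bound is a subset construction, of the kind used for games of incomplete information \cite{Reif} and in the small model theorem for bisimilarity control \cite{ZKJ}. In the lower bound, events store $3$-colourings of an exponentially large graph. A bisimulation forces every locally allowed pair of colours to be realized. We meet this demand by permuting the colours, as in the zero-knowledge protocol of \cite{GMW}; Gottlob \cite{Gottlob} uses symmetry in a similar way for minimal constraint networks. Reading two colours on separate branches imitates a two-prover proof system \cite{BGKW}. The main new difficulty is that the competing action model chooses its own preconditions, of any depth. It can use them to find out which check is being made, and cheat. We run many checks in parallel, and prove that a bounded number of preconditions can spoil only a bounded number of them at each step, with no accumulation along a path (Lemma \ref{LemGood}).

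Section \ref{SecPre} fixes the notation. Section \ref{SecUpper} proves the upper bound. Section \ref{SecCon} gives the main construction, and Section \ref{SecSound} analyses the action models equivalent to it. Section \ref{SecTrade} derives the size bounds, Section \ref{SecComp} derives the complexity bounds, and Section \ref{SecConc} discusses what remains open.

\section{Preliminary definitions and results}
\label{SecPre}

\begin{definition}[modal language]
Fix a finite nonempty set $A$ of labels (agents) and a countably infinite set $\mathcal P$ of propositions. Formulas are built from propositions, $\top$ and $\bot$ by $\lnot,\lor,\land,\to,\lozenge_a,\square_a$ for $a\in A$. The length $|\phi|$ is the number of nodes of the syntax tree of $\phi$. Its depth is the maximal nesting of modalities. We write $[n]\coloneqq\{1,\dots,n\}$.
\end{definition}

\begin{definition}[action model, equivalence]
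A Kripke model $\cM$ has a set of worlds, a valuation, a relation $\to_a$ for each $a\in A$, and a set of actual worlds. An action model $\cA$ has a finite event set $E^\cA$, a formula $\Pre^\cA(x)$ for each event $x$, a relation $\to_a$ for each $a\in A$, and a set $E_0^\cA$ of actual events. Its frame is what remains when the preconditions are forgotten. An event is enabled at a world if its precondition is true there.

The worlds of $\cM\otimes\cA$ are the pairs $(w,x)$ with $x$ enabled at $w$. The valuation is that of $w$, and arrows and actuality are required in both components. We write $\cA\equiv\cB$ if, for every $\cM$, some bisimulation between $\cM\otimes\cA$ and $\cM\otimes\cB$ relates every actual world on either side to an actual world on the other.
\end{definition}

\begin{definition}[costs]
Let $\Phi\coloneqq\Pre^\cA(E^\cA)$ be the set of preconditions of $\cA$. Define
\[
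\num(\cA)\coloneqq|\Phi|,\qquad \len(\cA)\coloneqq\sum_{\phi\in\Phi}|\phi|.
\]
For $\mu\in\{\num,\len\}$, let $\mu^*(\cA)\coloneqq\min\{\mu(\cB)\mid\cB\equiv\cA\}$. The size of $\cA$ is $\len(\cA)$ plus its numbers of events and arrows.
\end{definition}

\begin{definition}[emulation over a Kripke model]
An emulation between $\cA$ and $\cB$ over $\cM$ is a set $Z$ of triples $(w,x,y)$, where $w$ is a world and $x\in E^\cA$, $y\in E^\cB$ are both enabled at $w$, with the following properties.
\begin{description}
\item[Zig] If $(w,x,y)\in Z$, $w\to_a w'$, $x\to_a x'$ and $x'$ is enabled at $w'$, then $(w',x',y')\in Z$ for some $y'$ with $y\to_a y'$.
\item[Zig0] If $x\in E_0^\cA$ is enabled at a world $w$, then $(w,x,y)\in Z$ for some $y\in E_0^\cB$.
\item[Zag, Zag0] The same with the roles of $\cA$ and $\cB$ exchanged.
\end{description}
\end{definition}

\begin{definition}[canonical model]
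Let $\Phi$ be a finite formula set, and let $\mathbb B(\Phi)$ be the set of Boolean combinations of its subformulas. The atom of a world is the set of subformulas of $\Phi$ true at it. The worlds of $\cM_\Phi$ are the atoms that occur in some Kripke model. The valuation of an atom $\xi$ is $\xi\cap\mathcal P$. We put $\xi\to_a\xi'$ iff some Kripke model has an $a$-arrow from a world with atom $\xi$ to a world with atom $\xi'$.
\end{definition}

By induction, a subformula of $\Phi$ is true at $\xi$ in $\cM_\Phi$ iff it belongs to $\xi$. The next proposition restates the characterization of \cite{ERS,SE}.

\begin{proposition}\label{ProEmu}
Let $\cA$ and $\cB$ be action models.
\begin{enumerate}
\item If $\cA\equiv\cB$, then there is an emulation between them over every finite Kripke model.
\item If there is an emulation between them over every Kripke model, then $\cA\equiv\cB$.
\item If their preconditions lie in $\mathbb B(\Phi)$ and there is an emulation between them over $\cM_\Phi$, then $\cA\equiv\cB$.
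\end{enumerate}
\end{proposition}
\begin{proof}
For 1, make all worlds actual, and use propositions foreign to $\cA$ and $\cB$ to give them distinct valuations. A bisimulation between the two updates then relates only pairs with the same world, so it is an emulation. For 2, relate $(w,x)$ to $(w,y)$ when $(w,x,y)\in Z$. For 3, the map that sends a world of any Kripke model to its atom preserves arrows and the truth values of the preconditions. So the preimage of the emulation is an emulation, and 2 applies.
\end{proof}

\section{Minimize the preconditions under the action model equivalence}
\label{SecUpper}

The first lemma is a form of Theorem 5 of \cite{Li} with atoms in place of canonical formulas.

\begin{lemma}\label{LemRetract}
Let $\cA\equiv\cB$ and $\Phi\coloneqq\Pre^\cA(E^\cA)$. There is $\cC\equiv\cA$ on the frame of $\cB$ with $\num(\cC)\le\num(\cB)$, each of whose preconditions lies in $\mathbb B(\Phi)$ and has length $2^{O(\len(\cA))}$.
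\end{lemma}
\begin{proof}
Describe an atom by the conjunction of its members and of the negations of the other subformulas of $\Phi$. Replace each precondition $\phi$ of $\cB$ by the disjunction of the descriptions of the worlds of $\cM_\Phi$ where $\phi$ is true. In $\cM_\Phi$, every event is enabled at the same worlds as before. Now apply parts 1 and 3 of Proposition \ref{ProEmu}.
\end{proof}

\begin{lemma}\label{LemProfile}
Let $\Psi$ be finite, let $\Pre^\cA(E^\cA)\cup\Psi\subset\mathbb B(\Phi)$, and let $\cM_\Phi$ have $N$ worlds. If $\cA$ is equivalent to an action model with preconditions in $\Psi$, then it is equivalent to such a model with at most $|\Psi|2^{N|E^\cA|}$ events. Given $\cM_\Phi$, one can decide whether such a model exists, and construct it, in time polynomial in this bound and the input.
\end{lemma}
\begin{proof}
A profile is a pair $(\psi,T)$, where $\psi\in\Psi$ and $T$ is a set of pairs $(w,x)$ such that $\psi\land\Pre^\cA(x)$ is true at the world $w$ of $\cM_\Phi$. We regard it as an event with precondition $\psi$.
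\begin{enumerate}
\item $(\psi,T)\to_a(\psi',T')$ iff, for all $(w,x)\in T$ and all $w\to_a w'$ with $\psi'$ true at $w'$, there is $x'$ with $x\to_a x'$ and $(w',x')\in T'$.
\item $(\psi,T)$ is actual iff, for each $w$ where $\psi$ is true, there is $x\in E_0^\cA$ with $(w,x)\in T$.
\end{enumerate}
Every set $\cT$ of profiles is thus an action model. By definition, the triples $(w,x,(\psi,T))$ with $(\psi,T)\in\cT$ and $(w,x)\in T$ satisfy Zag and Zag0. Start with all profiles, and repeatedly delete a profile that occurs in a triple violating Zig. If Zig0 holds for the final set $\cT^*$, then $\cT^*\equiv\cA$ by Proposition \ref{ProEmu}.

Conversely, let $\cB\equiv\cA$ have preconditions in $\Psi$, and let $Z$ be an emulation over $\cM_\Phi$. Send $y\in E^\cB$ to the profile $(\Pre^\cB(y),\{(w,x)\mid(w,x,y)\in Z\})$. By Zag and Zag0 for $Z$, this map preserves arrows and actual events. Hence its image satisfies Zig and Zig0. No profile of the image is ever deleted, so $\cT^*$ satisfies Zig0.
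\end{proof}

\begin{theorem}\label{ThUpper}
Let $\mu\in\{\num,\len\}$. Given $\cA$ of size $n$, one can compute in time $2^{2^{O(n)}}$ an action model $\cB\equiv\cA$ with $\mu(\cB)=\mu^*(\cA)$ and $|E^\cB|\le 2^{2^{O(n)}}$.
\end{theorem}
\begin{proof}
We apply Lemma \ref{LemProfile} to all candidates $\Psi$, in order of increasing cost. For $\num$, take $\Phi=\Pre^\cA(E^\cA)$. By the proof of Lemma \ref{LemRetract}, it suffices to try the sets of at most $n$ disjunctions of descriptions of atoms. There are $2^{2^{O(n)}}$ of them. For $\len$, try all $\Psi$ of total length at most $n$, with $\Phi=\Pre^\cA(E^\cA)\cup\Psi$. Permuting the propositions foreign to $\cA$ does not affect equivalence to $\cA$, so $2^{O(n\log n)}$ candidates suffice. In both cases $N\le 2^{2n}$, and $\cM_\Phi$ is computed by $2^{O(n)}$ satisfiability checks, each in polynomial space \cite{BRV}.
\end{proof}

For the cost $\num$, large event spaces are needed only when there are modalities.

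\begin{proposition}\label{ProProp}
If the preconditions of $\cA$ are propositional, then $\num^*(\cA)$ is attained with at most $|E^\cA|\cdot\num^*(\cA)$ events.
\end{proposition}
\begin{proof}
Let $\Phi\coloneqq\Pre^\cA(E^\cA)$. By Lemma \ref{LemRetract}, some optimal $\cB$ has preconditions in $\mathbb B(\Phi)$. Take an emulation $Z$ over $\cM_\Phi$. Let $\approx$ be the equivalence relation on $E^\cA\sqcup E^\cB$ generated by the pairs of events in the triples of $Z$.

All relations of $\cM_\Phi$ are total. So Zig and Zag give the following property for the generating pairs, and hence whenever $x\approx y$: for every $a$ and $w$, the $a$-successors of $x$ enabled at $w$ meet the same classes as those of $y$. By Zig0 and Zag0, the actual events of $\cA$ and of $\cB$ enabled at $w$ also meet the same classes.

Delete the events of $\cB$ whose class misses $E^\cA$. Of the others, keep one representative for each class and precondition. Redirect each arrow to the representative of its target, and make the representatives of actual events actual. Both properties are preserved. So the triples $(w,x,y)$ with $x\approx y$ and both events enabled at $w$ form an emulation, and Proposition \ref{ProEmu} applies.
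\end{proof}

\section{Colouring systems and their action models}
\label{SecCon}

\begin{definition}[colouring system]
A colouring system $\cH$ consists of a simple graph $H$ on $\{0,1\}^\ell$ and two partial maps $f_0,f_1$ from $\{0,1\}^\ell$ to itself, all given by Boolean circuits of fan-in two. Its size $|\cH|\ge\ell$ is the total number of inputs and gates. A colouring is a proper colouring $c:\{0,1\}^\ell\to[3]$ of $H$. For $d\in\{0,1\}$, a colouring $c'$ is a $d$-child of $c$ if
\[
c'(h)=c(f_d(h))\quad\text{for all }h\in\operatorname{dom}f_d.
\]
A solution is a nonempty set $\cS$ of colourings in which every member has a $0$-child and a $1$-child.
\end{definition}

\begin{lemma}\label{LemSystem}
\begin{enumerate}
\item For every $n\ge1$, some colouring system of size $O(n)$ has a solution, but has none with fewer than $2^{2^n}$ members.
\item It is 2EXPTIME-hard to decide whether a colouring system has a solution.
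\end{enumerate}
\end{lemma}
\begin{proof}
Let $\Gamma$ be a set of clauses of bounded width in variables $X_i,X_i^0,X_i^1$ for $i\in I$ and some auxiliary variables. Call a nonempty $D\subset\{0,1\}^I$ closed if, for every $u\in D$, some satisfying assignment of $\Gamma$ has $X=u$ and $X^0,X^1\in D$.

Apply the standard reduction to $3$-colouring (cf.\ \cite{GJS}). Take a triangle $\mathsf T,\mathsf F,\mathsf N$, and a triangle $V,\lnot V,\mathsf N$ for each variable $V$. Read the colours of $\mathsf T$ and $\mathsf F$ as truth values. To form the disjunction of two vertices $u,u'$, add a triangle $v,v',o$ and the edges $uv$, $u'v'$, $o\mathsf N$. The output $o$ can always take the value $u\lor u'$, and it must be false if $u$ and $u'$ are. Iterate this along each clause, and join the last output to $\mathsf F$. The colourings of the resulting graph $H$ induce exactly the satisfying assignments of $\Gamma$. Strings that name no vertex are added as isolated vertices.

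Let $f_d$ fix $\mathsf T,\mathsf F,\mathsf N$, send $X_i$ to $X_i^d$, and be undefined elsewhere. The $X$-parts of the members of a solution form a closed set. Conversely, let $D$ be closed. Then the colourings that give $\mathsf T,\mathsf F,\mathsf N$ the colours $1,2,3$ and have $X,X^0,X^1\in D$ form a solution.

\emph{Part 1.} Let $I=\{0,\dots,2^n-1\}$. With auxiliary carry bits $Y_i$, let $\Gamma$ express
\[
Y_0,\qquad Y_{i+1}\leftrightarrow (Y_i\land X_i)\quad(i<2^n-1),\qquad X_i^d\leftrightarrow (X_i\oplus Y_i).
\]
Then $X^0=X^1=X+1$ modulo $2^{2^n}$, so the only closed set is $\{0,1\}^I$. Name each vertex by a tag from a fixed finite set and an index in $I$. Adjacency depends only on the tags, on whether the indices are equal or one is the successor of the other, and on which of them equal $0$ or $2^n-1$. The maps $f_d$ change only tags. So circuits of size $O(n)$ suffice.

\emph{Part 2.} Every language in 2EXPTIME is accepted by an alternating one-tape machine in exponential space \cite{CKS}. We may assume that all computations halt, and that they proceed in rounds made of an existential choice $e\in\{0,1\}$ and then a universal choice $d\in\{0,1\}$. Let halting configurations repeat forever. Encode configurations with a constant number of bits per cell. A round is then a map $\Delta_{e,d}$ in which each output bit depends on boundedly many nearby input bits. Extend these local rules arbitrarily to all strings. The input is accepted iff there is a set $D_0$ of strings such that
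\begin{itemize}
\item $D_0$ contains the initial configuration $\gamma_0$, and no string with a rejecting state;
\item for each $\gamma\in D_0$ there is $e$ with $\Delta_{e,0}(\gamma),\Delta_{e,1}(\gamma)\in D_0$.
\end{itemize}
Let $X=(\gamma,b)$ with one extra bit $b$, and let $e$ be auxiliary. Let $\Gamma$ say that no cell of $\gamma$ holds a rejecting state, and that
\[
b=0\ \Rightarrow\ X^0=(\gamma_0,1),\ X^1=(\gamma,1);\qquad
b=1\ \Rightarrow\ X^d=(\Delta_{e,d}(\gamma),0)\text{ for }d=0,1.
\]
If $D_0$ exists, then $D_0\times\{0,1\}$ is closed. Conversely, a closed set $D$ has a member with $b=0$, so it contains $(\gamma_0,1)$, and $D_0=\{\gamma\mid(\gamma,1)\in D\}$ is as required. There are boundedly many clauses per cell, and they are computable in polynomial time from the input and the index of the cell. So circuits for $H,f_0,f_1$ can be built in polynomial time.
\end{proof}

For the rest of this section and the next, fix an integer $r\ge2$ and a colouring system $\cH$, and put
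\[
\rho\coloneqq r^2,\qquad q\coloneqq3\rho^2+1.
\]
Constants in $O(\cdot)$ may depend on $r$. All the arrows that we construct carry one fixed label, which we omit. We identify the six permutations of $[3]$ with the elements of $[6]$.

The intended events hold $q$ permuted copies of a colouring. A world makes one test on each copy. It checks a vertex or an edge, or it compares the copy with a copy held by the preceding event.

\begin{definition}[test, probe]
A test is a triple of one of the following forms, where $h,h'\in\{0,1\}^\ell$:
\[
(\teq,h,h);\qquad(\tne,h,h')\text{ with $hh'$ an edge of }H;\qquad(j,h,h)\text{ with }j\in[q].
\]
The first two kinds are plain. The third is a link with source $j$. A probe is a tuple $p=(p_1,\dots,p_q)$ of tests. Its type $t(p)\in(\{\teq,\tne\}\cup[q])^q$ is the tuple of their first entries. A probe $p'$ is a $d$-successor of $p$ if, for every link $(j,h,h)$ in $p'$, we have $h\in\operatorname{dom}f_d$ and $p_j=(\teq,f_d(h),f_d(h))$.
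\end{definition}

\begin{definition}[query, view]
The slots are the pairs $(k,\sL)$, $(k,\sR)$ and $(k,j)$ with $k,j\in[q]$. A query is a pair $(s,h)$ of a slot and a vertex of $H$. A probe with $p_k=(t_k,h,h')$ asks the queries $((k,\sL),h)$ and $((k,\sR),h')$. If $t_k=j\in[q]$, it also asks $((k,j),0^\ell)$. Thus a probe uses each slot at most once, and its type determines the slots used.

A view $\alpha$ consists of a type $t=t(\alpha)$ and a value $\alpha(s)\in[6]$ for each slot used by $t$. We require that $\alpha(k,\sL),\alpha(k,\sR)\in[3]$, and that these two values differ iff $t_k=\tne$. A view $\alpha'$ of type $t'$ follows $\alpha$ if
\[
\alpha'(k,\sL)=\alpha'(k,j)\bigl(\alpha(j,\sL)\bigr)\quad\text{whenever }t'_k=j\in[q],
\]
where $\alpha'(k,j)$ is read as a permutation.
\end{definition}

Every view is followed by some view of each type. To a query $(s,h)$ we assign the binary query word
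\[
\omega(s,h)\coloneqq0\,1u_1\,1u_2\cdots,
\]
where $u_1u_2\cdots$ is a fixed-length code of $s$ followed by $h$. The query words are distinct, have a common length $\lambda=O(\ell)$, and do not contain $00$.

\begin{definition}[the graph $G$]
The directed graph $G$ is given by the table below. Each vertex has a sort and a bit. Here $d\in\{0,1\}$, $p$ is a probe, $s$ is a slot, and $bu$ is a binary word of length at most $\lambda$, with first letter $b$, that does not contain $00$.
\begin{center}\upshape
\begin{tabular}{llll}
vertex & sort & bit & successors\\ \hline
$o_i$ for $i=1,2$ & $o_i$ & $0$ & $o_{i+1}$\\
$o_3$ & $o_3$ & $0$ & all $(1,p)$\\
$(d,p)$ & $(d,t(p))$ & $d$ & $\bar p$, and $(s,\omega(s,h))$ for each query $(s,h)$ asked by $p$\\
$\bar p$ & $t(p)$ & $1$ & all $(d,p')$ such that $p'$ is a $d$-successor of $p$\\
$(s,bu)$ & $s$ & $b$ & $(s,u)$ if $u$ is nonempty, and $\vend$ otherwise\\
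$\vend$ & $\vend$ & $1$ & $\vend$
\end{tabular}
\end{center}
\end{definition}

The only arrows between two vertices of bit $0$ are $o_1\to o_2\to o_3$ and the arrows $(0,p)\to(s,\omega(s,h))$. Hence $o_1o_2o_3$ is the only path of three vertices of bit $0$.

We now describe $G$ by a short formula. Encode the vertices by strings of a common length $O(\ell)$, storing a word $u$ as $u10\cdots0$. A circuit of size $O(|\cH|)$ recognizes the vertices and computes their sorts and bits. There are $O(1)$ sorts. For each pair of sorts $S,S'$, there are maps $g^{S,S'}$ and $\tilde g^{S,S'}$, with $O(\ell)$ output bits and circuits of size $O(|\cH|)$, such that vertices $v,v'$ of these sorts satisfy
\begin{equation}\label{EqRect}
v\to v'\iff g^{S,S'}(v)=\tilde g^{S,S'}(v').
\end{equation}
Indeed, from $(d,p)$ we compare two probes, or a query word with a stored word. From $(s,bu)$ we compare $u$ with a stored word or with the empty word. From $\bar p$ to $(d,p')$, the sorts tell whether $p$ has an $\teq$-test at the source of each link $(j,h,h)$ of $p'$. If so, we compare the vertex in $p_j$ with $f_d(h)$ for each link, using one more bit for ``defined''. In all other cases, constant maps suffice.

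Take one proposition for each input and each gate of these circuits, which share their inputs. Let $\mathsf{sort}_S$, $\mathsf{bit}$, $g_i^{S,S'}$ and $\tilde g_i^{S,S'}$ be the propositions of the outputs. Let the propositional formula $\chi$ say that every gate has the right value and that the input encodes a vertex. Put
\[
\theta\coloneqq\chi\land\bigwedge_{S,S',i,\pm}\Bigl(\bigl(\mathsf{sort}_S\land\pm g_i^{S,S'}\bigr)\to\square\bigl(\mathsf{sort}_{S'}\to\pm\tilde g_i^{S,S'}\bigr)\Bigr),
\]
where $\pm$ is a negation in both places or in neither. Let $m\coloneqq|\theta|=O(|\cH|)$. With new propositions $z_1,\dots,z_m$, put
\[
\psi\coloneqq\theta\land z_1\land\dots\land z_m,\qquad
\psi_0\coloneqq\psi\land\lnot\mathsf{bit},\qquad
\psi_1\coloneqq\psi\land\mathsf{bit},\qquad
\psi[S]\coloneqq\psi\land\mathsf{sort}_S.
\]
These formulas have depth one, and $|\psi_0|+|\psi_1|=6m+5\le7m$. The $z_i$ serve only to tie the cost $\len$ to the cost $\num$.

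\begin{definition}[test model]
The worlds of $\cM_G$ are the pairs $\langle v,i\rangle$, with $v$ a vertex of $G$ and $0\le i\le m$. We put $\langle v,i\rangle\to\langle v',i'\rangle$ iff $v\to v'$. At $\langle v,i\rangle$, the circuit propositions take their values on input $v$, and $z_j$ is true iff $j\ne i$. All other propositions are false. We identify $v$ with $\langle v,0\rangle$.
\end{definition}

By \eqref{EqRect}, $\theta$ is true everywhere in $\cM_G$. So $\psi$ is true exactly at the vertices of $G$.

\begin{definition}[the action model $\cA_\cH$]
The action model $\cA_\cH$ is given by the table below, where $\alpha$ is a view, $s$ is a slot and $i\in[6]$. The only actual event is $x_1$.
\begin{center}\upshape
\begin{tabular}{lll}
event & precondition & successors\\ \hline
$x_1$, $x_2$ & $\psi_0$ & $x_2$, $x_3$ respectively\\
$x_3$ & $\psi_0$ & all $(1,\alpha)$\\
$(d,\alpha)$ & $\psi[(d,t(\alpha))]$ & $\bar\alpha$, and $(s,\alpha(s))$ for each slot $s$ used by $t(\alpha)$\\
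$\bar\alpha$ & $\psi[t(\alpha)]$ & all $(d,\alpha')$ such that $\alpha'$ follows $\alpha$\\
$(s,i)$ & $\psi[s]$ & $(s,i)$ and $e_i$\\
$e_i$ & $\psi[\vend]$ & $e_{i-1}$ if $i>1$, and none otherwise
\end{tabular}
\end{center}
\end{definition}

The frame of $\cA_\cH$ depends only on $r$. The model has size $O(|\cH|)$ and is computable in polynomial time. It gives the answer $i$ to a query by following the query word and then surviving exactly $i$ steps at $\vend$. It needs many preconditions because it looks at the type of a probe before choosing the answers. A model that stores colourings does not need to look.

\begin{lemma}\label{LemComplete}
If $\cH$ has a solution, then $\cA_\cH$ is equivalent to an action model whose only preconditions are $\psi_0$ and $\psi_1$. In particular, $\num^*(\cA_\cH)\le2$ and $\len^*(\cA_\cH)\le7m$.
\end{lemma}
\begin{proof}
Let $\cS$ be a solution. A table $\tau$ consists of a colouring $c\in\cS$ and permutations $\sigma_k$ and $\pi_{kj}$ of $[3]$, for $k,j\in[q]$. It answers queries by
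\[
\tau((k,\sL),h)=\tau((k,\sR),h)\coloneqq\sigma_k(c(h)),\qquad\tau((k,j),h)\coloneqq\pi_{kj}.
\]
Since $c$ is proper, the answers to the queries of a probe $p$ form a view $\tau|p$ of type $t(p)$. Call a table $\tau'$ a $d$-child of $\tau$ if $c'$ is a $d$-child of $c$ and $\pi'_{kj}=\sigma'_k\sigma_j^{-1}$ for all $k,j$. We need two facts.
\begin{enumerate}
\item[(a)] For each probe $p$, every view of type $t(p)$ equals $\tau|p$ for some table $\tau$.
\item[(b)] Let $p'$ be a $d$-successor of $p$. As $\tau'$ ranges over the $d$-children of $\tau$, the views $\tau'|p'$ are exactly the views of type $t(p')$ that follow $\tau|p$.
\end{enumerate}
Fact (a) holds because the permutations can be chosen independently, and a permutation can send any two distinct colours to any two distinct colours. For (b), if $p'_k=(j,h,h)$, then
\[
\sigma'_k(c'(h))=\pi'_{kj}\bigl(\sigma_j(c(f_d(h)))\bigr)=\pi'_{kj}\bigl((\tau|p)(j,\sL)\bigr).
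\]
So $\tau'|p'$ follows $\tau|p$. Conversely, let $\alpha'$ have type $t(p')$ and follow $\tau|p$. Fix a $d$-child $c'\in\cS$ of $c$. If $p'_k$ is plain, choose $\sigma'_k$ as in (a). If $p'_k$ is a link with source $j$, put $\sigma'_k\coloneqq\alpha'(k,j)\sigma_j$. The resulting $d$-child $\tau'$ has $\tau'|p'=\alpha'$.

Define $\cB$ by the following table, where $ub$ is a prefix of a query word with last letter $b$. The only actual event is $y_1$.
\begin{center}
\begin{tabular}{lll}
event & precondition & successors\\ \hline
$y_1$, $y_2$ & $\psi_0$ & $y_2$, $y_3$ respectively\\
$y_3$ & $\psi_0$ & all $(1,\tau)$\\
$(d,\tau)$ & $\psi_d$ & $\bar\tau$ and $[\tau,0]$\\
$\bar\tau$ & $\psi_1$ & all $(d,\tau')$ such that $\tau'$ is a $d$-child of $\tau$\\
${[\tau,ub]}$ & $\psi_b$ & $e'_{\tau(s,h)}$ if $ub=\omega(s,h)$, and otherwise all events $[\tau,ubb']$\\
$e'_i$ & $\psi_1$ & $e'_{i-1}$ if $i>1$, and none otherwise
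\end{tabular}
\end{center}
We list the triples of an emulation $Z$ over $\cM_G$, and check Zig and Zag for each kind. No event is enabled outside $G$.
\begin{enumerate}
\item $(v,x_i,y_i)$, where $v$ ends a path of $i$ vertices of bit $0$. Zig0 and Zag0 are immediate, and so are Zig and Zag for $i<3$. For $i=3$ we have $v=o_3$, and (a) applies.
\item $((d,p),(d,\tau|p),(d,\tau))$. At each successor of $(d,p)$, exactly one successor event is enabled on each side. They form a triple of kind 3 at $\bar p$, and of kind 4 at $(s,\omega(s,h))$.
\item $(\bar p,\overline{\tau|p},\bar\tau)$. Here Zig and Zag are fact (b).
\item $((s,bu'),(s,\tau(s,h)),[\tau,ub])$, where $ubu'=\omega(s,h)$. The vertex has one successor, and exactly one successor event is enabled there on each side. They form a triple of kind 4 if $u'$ is nonempty, and of kind 5 otherwise.
\item $(\vend,e_i,e'_i)$. Both sides count down together.
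\end{enumerate}

Now take any Kripke model. A world $w$ where $\psi$ is true encodes a vertex $v(w)$, and the same events are enabled at $w$ and at $v(w)$. If $w\to w'$ and $\psi$ is true at both, then $v(w)\to v(w')$ by $\theta$ and \eqref{EqRect}. No event is enabled where $\psi$ is false. So the triples $(w,x,y)$ with $\psi$ true at $w$ and $(v(w),x,y)\in Z$ form an emulation. By Proposition \ref{ProEmu}, $\cA_\cH\equiv\cB$.
\end{proof}

\section{Recover a solution from an action model with few preconditions}
\label{SecSound}

Throughout this section, $\cB\equiv\cA_\cH$ satisfies $\num(\cB)\le r$ or $\len(\cB)\le rm$. Nothing else is assumed about its preconditions.

\begin{lemma}\label{LemLive}
One can delete events from $\cB$ so that the remaining model has at most $r$ distinct preconditions and has an emulation $Z$ with $\cA_\cH$ over $\cM_G$.
\end{lemma}
\begin{proof}
Take an emulation over $\cM_G$ by Proposition \ref{ProEmu}. Keep only the triples that can be reached, along arrows in all three components, from triples whose two events are actual. This is still an emulation $Z$. It remains one when the events of $\cB$ that do not occur in $Z$ are deleted. We are done if $\num(\cB)\le r$.

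Otherwise $\len(\cB)\le rm$, and it suffices to show that $\Pre^\cB(y)$ contains all of $z_1,\dots,z_m$ whenever $(v,x,y)\in Z$. Every precondition of $\cA_\cH$ implies $\psi$, so only vertices of $G$ occur in $Z$. The worlds $v$ and $\langle v,i\rangle$, for $i\ge1$, have the same successors and differ only in $z_i$. If $z_i$ did not occur in $\Pre^\cB(y)$, then $y$ would be enabled at $\langle v,i\rangle$. Then Zag0, or Zag at a preceding triple, would put $\langle v,i\rangle$ into a triple of $Z$, which is impossible.
\end{proof}

From now on, $\cB$ and $Z$ are as in Lemma \ref{LemLive}.

\begin{definition}[answers of an event]
For a query $(s,h)$, let $v_1,v_2,\dots$ be the unique infinite path of $G$ that starts at $v_1=(s,\omega(s,h))$. For $y\in E^\cB$, let $y(s,h)$ be the supremum of $n-\lambda$ over all paths $y\to y^1\to\dots\to y^n$ in which each $y^i$ is enabled at $v_i$. Let $P(y)$ be the set of probes $p$ such that $((d,p),(d,\alpha),y)\in Z$ for some $d$ and $\alpha$.
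\end{definition}

Suppose that $((d,p),(d,\alpha),y)\in Z$ and that $p$ asks $(s,h)$. By Zig and Zag, the events $y$ and $(d,\alpha)$ can follow $v_1,v_2,\dots$ for the same numbers of steps. The longest such path from $(d,\alpha)$ stays $\lambda$ times in $(s,\alpha(s))$ and then visits $e_{\alpha(s)},\dots,e_1$. Hence
\[
y(s,h)=\alpha(s).
\]
So for $p\in P(y)$, the answers of $y$ to the queries of $p$ form the view $\alpha$, which we denote by $y|p$. The answer $y(s,h)$ does not depend on the probe that asks it. However, $P(y)$ may miss many probes. The next lemma, the only one that uses the bound of Lemma \ref{LemLive}, limits this.

\begin{lemma}\label{LemCover}
\begin{enumerate}
\item The set of all probes is a union of at most $\rho$ sets of the form $P(y)$.
\item Let $y\in E^\cB$ and $d\in\{0,1\}$. There are $n\le\rho$ events $y_1,\dots,y_n$ and sets $Q_i\subset P(y_i)$ whose union contains every $d$-successor of every member of $P(y)$. Moreover, if some member of $Q_i$ has the link $(j,h,h)$ in coordinate $k$, then for $y'=y_i$ we have
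\begin{equation}\label{EqLink}
\pi\coloneqq y'((k,j),0^\ell)\in[6]\quad\text{and}\quad y'((k,\sL),h)=\pi\bigl(y((j,\sL),f_d(h))\bigr).
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Part 1.} Zig0 and Zig give a triple $(o_3,x_3,y)\in Z$. Among the successors of $y$, choose one representative for each precondition. Let $p$ be a probe. By Zig, some successor of $y$ is enabled at $(1,p)$, and so is its representative $y'$. By Zag, $p\in P(y')$.

\emph{Part 2.} Classify the paths $y\to y''\to y'$ by the pair of preconditions of $y''$ and $y'$. Let $(\phi_i,\phi'_i)$, for $i\in[n]$, be the pairs that occur, so that $n\le r^2=\rho$. Choose one path for each pair, and let $y_i$ be its last event. Let $Q_i$ be the set of probes $p'$ such that $\phi'_i$ is true at $(d,p')$ and $p'$ is a $d$-successor of some $p\in P(y)$ with $\phi_i$ true at $\bar p$.

Let $p'$ be a $d$-successor of $p\in P(y)$. Some view of type $t(p')$ follows $y|p$. So two applications of Zig give a path from $y$ whose next two events are enabled at $\bar p$ and at $(d,p')$. Hence $p'$ lies in some $Q_i$.

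Now let $p'\in Q_i$, with witness $p$. Two applications of Zag along the $i$-th chosen path give $((d,p'),(d,\alpha'),y_i)\in Z$ for a view $\alpha'$ that follows $y|p$. So $p'\in P(y_i)$, and $y_i|p'$ follows $y|p$. If $p'_k=(j,h,h)$, then $p_j=(\teq,f_d(h),f_d(h))$, and the definition of ``follows'' gives \eqref{EqLink}.
\end{proof}

\begin{definition}[pattern, good pair]
A pattern is a partial map from $[q]$ to tests. Its support is its domain together with the sources of its links. It occurs in a set of probes if some member of the set extends it. A pair $(y,U)$, with $y\in E^\cB$, $U\subset[q]$ and $|U|\le\rho^2$, is good if every pattern that consists of at most $\rho$ plain tests and whose domain avoids $U$ occurs in $P(y)$.
\end{definition}

One should think of $U$ as the set of copies on which $y$ may cheat. Its size stays bounded from one step to the next.

\begin{lemma}\label{LemGood}
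\begin{enumerate}
\item A good pair exists.
\item For every good pair $(y,U)$ and every $d\in\{0,1\}$, there is a good pair $(y',U')$ such that \eqref{EqLink} holds for all $k\notin U'$, all $j\notin U\cup U'$ and all $h\in\operatorname{dom}f_d$.
\end{enumerate}
\end{lemma}
\begin{proof}
We start with Part 2. Take $y_i$ and $Q_i$, for $i\in[n]$, from Lemma \ref{LemCover}, and suppose that no pair $(y',U')$ is as required. We construct patterns $\kappa_1,\dots,\kappa_n$, with pairwise disjoint supports of size at most $\rho$, such that $\kappa_i$ does not occur in $Q_i$.

Let $U'$ be the union of the supports of $\kappa_1,\dots,\kappa_{i-1}$. Then $|U'|\le\rho^2$. The pair $(y_i,U')$ fails for one of two reasons.
\begin{itemize}
\item It is not good. Then some pattern of at most $\rho$ plain tests avoids $U'$ and does not occur in $P(y_i)\supset Q_i$. Let $\kappa_i$ be this pattern.
\item Condition \eqref{EqLink} fails for some $k\notin U'$, $j\notin U\cup U'$ and $h\in\operatorname{dom}f_d$. Let $\kappa_i$ be the pattern $k\mapsto(j,h,h)$. Its support has size at most $2\le\rho$. By Lemma \ref{LemCover}, it does not occur in $Q_i$.
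\end{itemize}
Let $p'$ be the probe that extends all the $\kappa_i$ and has $(\teq,0^\ell,0^\ell)$ in the other coordinates. It has at most $\rho$ links, and their sources are distinct and lie outside $U$. Since $(y,U)$ is good, some $p\in P(y)$ has $p_j=(\teq,f_d(h),f_d(h))$ for every link $(j,h,h)$ of $p'$. Thus $p'$ is a $d$-successor of $p$, and it lies in some $Q_i$. But then $\kappa_i$ occurs in $Q_i$, a contradiction.

For Part 1, let $P(y_1),\dots,P(y_n)$ cover all probes, with $n\le\rho$. If no pair is good, the first case above yields patterns $\kappa_i$ with disjoint domains such that $\kappa_i$ does not occur in $P(y_i)$. A probe that extends all of them is not covered, a contradiction.
\end{proof}

\begin{theorem}\label{ThSound}
Let $\cB\equiv\cA_\cH$, with $\num(\cB)\le r$ or $\len(\cB)\le rm$. Then $\cH$ has a solution with at most $6q|E^\cB|$ members.
\end{theorem}
\begin{proof}
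Reduce $\cB$ by Lemma \ref{LemLive}. For each good pair $(y,U)$, fix good pairs $(y^0,U^0)$ and $(y^1,U^1)$ by Lemma \ref{LemGood}, for $d=0$ and $d=1$. Since $q>3\rho^2$, we can also fix $j=j(y,U)$ outside $U\cup U^0\cup U^1$. Put
\[
c_{y,U}(h)\coloneqq y((j,\sL),h).
\]
Every plain test occurs in coordinate $j$ of some member of $P(y)$. The $\teq$-tests show that $c_{y,U}(h)=y((j,\sR),h)\in[3]$ for all $h$. The $\tne$-tests then show that $c_{y,U}$ is a proper colouring.

Apply \eqref{EqLink} with $y'=y^d$ and $k=j(y^d,U^d)\notin U^d$. It gives a permutation $\pi$, independent of $h$, such that
\[
c_{y^d,U^d}(h)=\pi\bigl(c_{y,U}(f_d(h))\bigr)\quad\text{for all }h\in\operatorname{dom}f_d.
\]
So for every permutation $\sigma$, the colouring $\sigma\pi^{-1}\circ c_{y^d,U^d}$ is a $d$-child of $\sigma\circ c_{y,U}$. Since a good pair exists, the colourings $\sigma\circ c_{y,U}$ form a solution. Each of them is determined by $\sigma$, $y$ and $j$.
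\end{proof}

\section{The trade-off between preconditions and events}
\label{SecTrade}

\begin{theorem}\label{ThBlow}
For every integer $C\ge1$, there is a frame that uses one label and carries action models $\cA_n$, for $n\ge1$, with the following properties.
\begin{enumerate}
\item The preconditions of $\cA_n$ have depth one and total length $O(n)$, where the constant depends on $C$.
\item $\num^*(\cA_n)\le2$.
\item Let $\mu\in\{\num,\len\}$. Every $\cB\equiv\cA_n$ with $\mu(\cB)\le C\mu^*(\cA_n)$ has at least $2^{2^n}$ events.
\end{enumerate}
\end{theorem}
\begin{proof}
Put $r\coloneqq7C$. Choose $n'=n+O(1)$ with $2^{2^{n'}}\ge6q\cdot2^{2^n}$. Let $\cH$ be the system of Lemma \ref{LemSystem}(1) for $n'$, and let $\cA_n\coloneqq\cA_\cH$. By Lemma \ref{LemComplete}, $\num^*(\cA_n)\le2$ and $\len^*(\cA_n)\le7m$. So a model $\cB$ as in 3 has $\num(\cB)\le r$ or $\len(\cB)\le rm$. Theorem \ref{ThSound} gives $6q|E^\cB|\ge2^{2^{n'}}$.
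\end{proof}

\begin{remark}
By Theorem \ref{ThUpper}, this is optimal up to the constant in the top exponent. For $\mu=\num$, depth one cannot be lowered to depth zero, by Proposition \ref{ProProp}. The frame must also depend on $C$, since otherwise $\cB=\cA_n$ would qualify for large $C$.
\end{remark}

We turn to the opposite direction, which is the subject of the closing remark of \cite{Li}.

\begin{theorem}\label{ThConverse}
For every $n\ge2$, there is an action model with one label, $2^n+2$ events, and four preconditions of depth at most one and total length $O(n)$, such that every equivalent action model $\cC$ with the minimal number of events has $\len(\cC)=\Omega(2^n/n)$.
\end{theorem}
\begin{proof}
Use propositions $p_1,\dots,p_n$, and let
\[
\zeta\coloneqq\bigwedge_{i<n}\bigl((p_i\to\square p_{i+1})\land(\lnot p_i\to\square\lnot p_{i+1})\bigr).
\]
The shifts of $u\in\{0,1\}^n$ are the two words $bu_1\cdots u_{n-1}$. For $D\subset\{0,1\}^n$ we define two action models. Both have a single actual event $o$, with precondition $\zeta\land\bigwedge_i\lnot p_i$. Both have an event $e$ with precondition $\top$ and no successors.
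\begin{enumerate}
\item $\cB_D$ also has the events $u\in\{0,1\}^n$. The precondition of $u$ is $\zeta\land p_1$ if $u_1=1$, and $\zeta\land\lnot p_1$ otherwise. Arrows lead from $o$ to the shifts of $0^n$, from each $u$ to its shifts, and from each $u\in D$ to $e$.
\item $\cA_D$ also has the events $x_0$ and $x_1$, with preconditions $\zeta\land\lnot\phi_D$ and $\zeta\land\phi_D$, where the propositional formula $\phi_D$ defines $D$. Arrows lead from each of $o,x_0,x_1$ to each of $x_0,x_1$, and from $x_1$ to $e$.
\end{enumerate}
Over any Kripke model, take the triples $(w,o,o)$ with $o$ enabled at $w$, all triples $(w,e,e)$, and the triples $(w,x_b,u)$ such that $\zeta$ is true at $w$, $u$ is the valuation of $p_1,\dots,p_n$ at $w$, and $b=1$ iff $u\in D$. When $\zeta$ is true at $w$, the valuation of each successor is a shift of that of $w$. So these triples form an emulation, and $\cA_D\equiv\cB_D$.

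Consider the Kripke model on $\{0,1\}^n$ with arrows to shifts and actual world $0^n$. After the update with $\cA_D$, the formula $\lozenge^n(\phi_{\{u\}}\land\lozenge\square\bot)$ is true at the actual world iff $u\in D$. Hence the $2^{2^n}$ models $\cB_D$ are pairwise inequivalent.

Suppose that each $\cB_D$ has an equivalent model with the minimal number of events and with $\len$ at most $L$. These models have at most four events. After renaming foreign propositions, they use only $p_1,\dots,p_{n+L}$. There are at most $(n+L+O(1))^{4L+O(1)}$ such models up to isomorphism. This number is at least $2^{2^n}$, so $L=\Omega(2^n/n)$.
\end{proof}

\begin{remark}
The bound is exponential in the length of the original preconditions, not in the size of the whole original model. In this sense one exponential is the truth: by Lemma \ref{LemRetract}, the minimal number of events of any $\cA$ is attained with preconditions of length $2^{O(\len(\cA))}$ each.
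\end{remark}

\section{The complexity of minimizing the preconditions}
\label{SecComp}

\begin{problem}\label{BlemNum}
Given an action model $\cA$ and an integer $K$, is $\num^*(\cA)\le K$?
\end{problem}

\begin{problem}\label{BlemLen}
Given an action model $\cA$ and an integer $K$, is $\len^*(\cA)\le K$?
\end{problem}

\begin{theorem}\label{ThHard}
Problems \ref{BlemNum} and \ref{BlemLen} are 2EXPTIME-complete. For every integer $C\ge1$ and each $\mu\in\{\num,\len\}$, it is 2EXPTIME-hard to distinguish $\mu^*(\cA)\le K$ from $\mu^*(\cA)>CK$. This holds for preconditions of depth one on a fixed frame, which depends on $C$ and uses one label. For $\mu=\num$, it holds with $K=2$.
\end{theorem}
\begin{proof}
Membership follows from Theorem \ref{ThUpper}. For hardness, put $r\coloneqq7C$ and map a colouring system $\cH$ to $\cA_\cH$. Take $K=2$ for $\num$, and $K=7m$ for $\len$. If $\cH$ has a solution, then $\mu^*(\cA_\cH)\le K$ by Lemma \ref{LemComplete}. Otherwise Theorem \ref{ThSound} gives $\num^*(\cA_\cH)>r$ and $\len^*(\cA_\cH)>rm$, so $\mu^*(\cA_\cH)>CK$. Now apply Lemma \ref{LemSystem}(2).
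\end{proof}

\begin{corollary}
No algorithm running in time $2^{n^{O(1)}}$ approximates $\num^*$ or $\len^*$ within a constant factor.
\end{corollary}
\begin{proof}
This follows from Theorem \ref{ThHard} and the time hierarchy theorem.
\end{proof}

\section{Conclusion and Discussion}
\label{SecConc}

Lowering the modal depth of an action model costs no events \cite{Li}. We have shown that this fails for the number and for the total length of the preconditions. Reaching the minimum of either cost, exactly or within a constant factor, takes $2^{2^{\Theta(n)}}$ events in the worst case, and the two minimization problems are 2EXPTIME-complete. Minimizing the events can in turn lengthen the preconditions exponentially. A useful notion of simplification therefore has to weigh events and formulas against each other.

Three questions remain. First, the frame of $\cA_\cH$ has size exponential in a polynomial in $r$, and we do not know whether the lower bounds hold for approximation factors polynomial in the size of the input. Second, Theorem \ref{ThConverse} starts from a large frame. It leaves open whether a minimal event space can force preconditions that are superpolynomial in the size of the whole input. Third, our test model is not an epistemic model, so the lower bounds do not cover the case in which all accessibility relations are equivalence relations.

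\end{document}
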